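# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A DERIVATIVE-FREE LIU-STOREY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the global convergence theorem for M. Li's derivative-free Liu-Storey method. If $g:\mathbb{R}^n\to\mathbb{R}^n$ is continuously differentiable with Jacobian $J$, and the method generates an infinite sequence, then each limit point $x^*$ satisfies $g(x^*)^TJ(x^*)g(x^*)=0$. The argument uses a matrix form of the search direction and one lemma on consecutive iterates. Because it is local, it needs neither a bounded level set nor a Lipschitz constant on that set. Two of the three decrease terms in the line search may also be omitted.

**Key words:** *Liu-Storey method, derivative-free method, nonmonotone line search, global convergence*

**Mathematics Subject Classification:** *65H10, 90C30*

## 1 Introduction

Let $g:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, with Jacobian matrix $J$. We are concerned with solving

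$$g(x)=0 \tag{1.1}$$

by iterations $x_{k+1}=x_k\pm\alpha_kd_k$ that use only values of $g$. Both signs are allowed because $d_k$ need not be a descent direction for $\|g\|^2$.

La Cruz, Martínez and Raydan [6] studied such a method with $d_k$ parallel to the residual. Their line search combines the rule of Grippo, Lampariello and Lucidi (GLL) [3] with the summable tolerances of Li and Fukushima [7]. M. Li [8] used a line search of the same type with the direction of Li and Feng [9], a modification of the Liu-Storey direction [11]. The resulting algorithm is called the DF-MLS method.

The main result of [8], Theorem 3.5, assumes that a certain level set $\Omega$ is bounded and that $g$ is Lipschitz continuous on a neighborhood of $\Omega$. It states that, for an infinite sequence of iterates, $\|g(x_k)\|\to0$ or every limit point $x^*$ satisfies

$$g(x^*)^TJ(x^*)g(x^*)=0. \tag{1.2}$$

The proof in [8], the only one known to us, rests on four lemmas about the whole sequence. Most of the work lies in two arguments. One is the GLL induction along the indices at which the nonmonotone maximum is attained. The other is a recursion showing that $\{d_k\}$ is bounded when the residuals stay away from zero. The GLL induction also appears in the recent analyses of Jia and Wang [5, Proposition 4.1] and of Liu, Mordukhovich and Shen [10, Lemma 3.7]. Birgin and Martínez [2, Lemmas 3.1 and 3.2] avoid it for residual methods, but those lemmas cover only the limit points of subsequences along which $\alpha_k\to0$.

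We prove (1.2) for every limit point, assuming only that $g$ is continuously differentiable. We fix the limit point first and pass to the limit in a block of consecutive iterates. The backward propagation idea of [3] then reduces to a chain of equalities between finitely many points. A single estimate gives $d_k\to-g(x^*)$ along a subsequence when $g(x^*)\ne0$, so no recursion for the directions is needed.

Several ingredients have earlier sources. Limits of blocks of iterates are familiar from coordinate descent, see Tseng [14]. Jia and Wang [5] used boundedness of the steps to localize the GLL induction for proximal gradient methods. The observation that a small step effectively restarts a method of Polak-Ribière type goes back to Powell [13]. Our last step, a passage to the limit in two rejected trials, is the one used in [6, 8].

Section 2 recalls the method and puts its direction in matrix form. Section 3 contains the convergence proof, and Section 4 compares it with the original. None of the cited results is assumed in the proofs.

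We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. We also set $f(x)=\|g(x)\|^2$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$.

## 2 Algorithm

The following is Algorithm 2.1 of [8], except that $\lambda_1$ and $\lambda_3$, which are positive there, may also be zero.

**Algorithm 2.1.** (DF-MLS method)

**Step 0.** Choose $x_0\in\mathbb{R}^n$, an integer $M\ge1$, and constants $t>1/4$, $0<\rho<1$, $\lambda_2>0$, $\lambda_1,\lambda_3\ge0$ and $0<\alpha_{\min}<\alpha_{\max}$. Choose numbers $\eta_k>0$ with $\sum_{k}\eta_k<\infty$. Put $k=0$.

**Step 1.** If $g_k=0$, terminate.

**Step 2.** Put $d_0=-g_0$ if $k=0$. Otherwise put

$$d_k=-g_k-\left(\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}}+t\,\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(g_{k-1}^Td_{k-1})^2}\right)d_{k-1}. \tag{2.1}$$

**Step 3.** Pick $\alpha_{0,k}\in[\alpha_{\min},\alpha_{\max}]$, and let

$$V_k=\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j}),\qquad p_k=\lambda_1\|d_k\|^2+\lambda_2\|d_k\|^4+\lambda_3\|g_k\|^2.$$

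**Step 4.** Let $\alpha_k$ be the first number $\alpha$ among $\alpha_{0,k},\rho\alpha_{0,k},\rho^2\alpha_{0,k},\ldots$ such that

$$f(x_k\pm\alpha d_k)\le V_k-\alpha^2p_k+\eta_k \tag{2.2}$$

holds for at least one sign. Put $x_{k+1}=x_k\pm\alpha_kd_k$ with that sign, taking $+$ if both qualify.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark.** (I) Suppose that $k\ge1$ and $g_{k-1}^Td_{k-1}\neq0$. Then (2.1) can be written as

$$d_k=-(I+A_k^T+tA_k^TA_k)g_k,\qquad A_k=\frac{y_{k-1}d_{k-1}^T}{g_{k-1}^Td_{k-1}}. \tag{2.3}$$

With $c=1-\frac1{4t}>0$, completing the square gives

$$-g_k^Td_k=c\|g_k\|^2+t\left\|A_kg_k+\frac{g_k}{2t}\right\|^2\ge c\|g_k\|^2. \tag{2.4}$$

Also $-g_0^Td_0\ge c\|g_0\|^2$. By induction, this lower bound holds at every iteration, and no denominator in (2.1) vanishes. The bound is due to Li and Feng [9] and is of the type introduced by Hager and Zhang [4]. Writing a conjugate gradient direction in matrix form is a standard device, see [1, 12].

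(II) As $\alpha\to0$, the two sides of (2.2) tend to $f(x_k)$ and $V_k+\eta_k>f(x_k)$, respectively. Hence Step 4 ends after finitely many trials.

## 3 Convergence Property

In this section, $g$ is continuously differentiable on $\mathbb{R}^n$ and $\{x_k\}$ is an infinite sequence produced by Algorithm 2.1. Define

$$\sigma_k=\alpha_k\|d_k\|^2.$$

Since $\alpha_k^2p_k\ge\lambda_2\sigma_k^2$ and $\alpha_k\le\alpha_{\max}$, Step 4 gives

$$\lambda_2\sigma_k^2\le V_k+\eta_k-f(x_{k+1}),\qquad \|x_{k+1}-x_k\|^2\le\alpha_{\max}\sigma_k. \tag{3.1}$$

**Lemma 3.1.** *The sequence $\{V_k\}$ has a finite limit $V$. If $x^*$ is a limit point of $\{x_k\}$, then $f(x^*)=V$, and there is an infinite set $K$ of positive integers along which*

$$x_{k-1}\to x^*,\qquad x_k\to x^*,\qquad \sigma_{k-1}\to0,\qquad \sigma_k\to0. \tag{3.2}$$

*Proof.* By (3.1), $V_{k+1}\le\max\{V_k,f(x_{k+1})\}\le V_k+\eta_k$. Thus $V_k+\sum_{i\ge k}\eta_i$ is nonincreasing and nonnegative, and $V_k$ has a finite limit $V$. Since $f\ge0$, (3.1) now shows that the steps $x_{k+1}-x_k$ are bounded.

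Choose an infinite set $K$ of positive integers along which $x_k\to x^*$. Because the steps are bounded, we may shrink $K$ so that, along $K$,

$$x_{k+j}\to z_j,\qquad j=-1,0,\ldots,M,$$

for some points $z_j$ with $z_0=x^*$. Taking limits along $K$ in (3.1) at the index $k+j-1$, we obtain, for $0\le j\le M$,

$$f(z_j)=V\quad\Longrightarrow\quad \sigma_{k+j-1}\to0\ \text{ and }\ z_{j-1}=z_j. \tag{3.3}$$

Since $V_{k+M}=\max_{1\le j\le M}f(x_{k+j})$, we have $f(z_m)=V$ for some $m\in\{1,\ldots,M\}$. Applying (3.3) with $j=m,m-1,\ldots,0$ gives

$$z_m=\cdots=z_0=z_{-1}.$$

In particular $f(x^*)=V$, and the cases $j=1$ and $j=0$ yield (3.2). □

We can now prove the main result.

**Theorem 3.2.** *Let $g:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, and let Algorithm 2.1 produce an infinite sequence $\{x_k\}$. Then every limit point $x^*$ of $\{x_k\}$ satisfies*

$$g(x^*)^TJ(x^*)g(x^*)=0.$$

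*Proof.* We may assume that $g^*:=g(x^*)\ne0$. All limits are taken along the set $K$ of Lemma 3.1.

Being continuously differentiable, $g$ has a Lipschitz constant $L$ on the closed unit ball about $x^*$. For large $k\in K$, this ball contains $x_{k-1}$ and $x_k$, so $\|y_{k-1}\|\le L\alpha_{k-1}\|d_{k-1}\|$. By (2.4) and (3.2),

$$\|A_k\|=\frac{\|y_{k-1}\|\,\|d_{k-1}\|}{|g_{k-1}^Td_{k-1}|}\le\frac{L\sigma_{k-1}}{c\|g_{k-1}\|^2}\to0. \tag{3.4}$$

Hence $d_k\to-g^*$ by (2.3). It follows that $p_k$ has a finite limit and that $\alpha_k=\sigma_k/\|d_k\|^2\to0$.

For large $k\in K$ we therefore have $\alpha_k<\alpha_{\min}$, so the steplength $\tau_k=\alpha_k/\rho$ was tried and failed (2.2) for both signs. Since $V_k+\eta_k\ge f(x_k)$,

$$\frac{f(x_k\pm\tau_kd_k)-f(x_k)}{\tau_k}>-\tau_kp_k. \tag{3.5}$$

By the mean value theorem, the left side equals $\pm\nabla f(\xi_k^\pm)^Td_k$, where $\|\xi_k^\pm-x_k\|\le\tau_k\|d_k\|\to0$. In the limit, (3.5) gives $\mp\nabla f(x^*)^Tg^*\ge0$ for both signs. Thus

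$$0=\nabla f(x^*)^Tg^*=2(g^*)^TJ(x^*)g^*.\qquad\square$$

The hypotheses of Theorem 3.2 are among those of [8, Theorem 3.5], and its conclusion is the second alternative of that theorem. So [8, Theorem 3.5] is proved in full.

The next corollary recovers two further conclusions of [8], namely the convergence of the residual norms and its Corollary 3.6.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, the following statements hold.*

*(i) Let $\eta\ge\sum_k\eta_k$. If $\Omega=\{x\mid f(x)\le f(x_0)+\eta\}$ is bounded, then $\{x_k\}$ has a limit point and $\{\|g_k\|\}$ converges.*

*(ii) If some limit point $x^*$ satisfies $y^TJ(x^*)y\ne0$ for all $y\neq0$, then $g(x^*)=0$ and $\|g_k\|\to0$.*

*Proof.* (i) From $V_{k+1}\le V_k+\eta_k$ we get $f(x_k)\le V_k\le f(x_0)+\eta$. Thus $\{x_k\}$ is bounded and has a limit point. By Lemma 3.1, $f$ equals $V$ at all of its limit points, so $f(x_k)\to V$.

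(ii) Theorem 3.2 gives $g(x^*)=0$. By Lemma 3.1, $\|g_k\|^2\le V_k\to f(x^*)=0$. □

## 4 Conclusion

The convergence theorem for the DF-MLS method follows from the identity (2.3), Lemma 3.1 and the usual limit in the rejected trials. The proof is simpler than that of [8] in three respects.

1. The single implication (3.3) takes the place of Lemmas 3.1–3.3 of [8]. It needs no level set, uniform continuity, nested sequences of maximizing indices or telescoping sum.

2. The recursion in Lemma 3.4 of [8] disappears. There, one factor of $\|y_{k-1}\|^2$ is bounded by a constant, which leaves an extra factor $\|d_{k-1}\|$ to be controlled by a geometric series. In (2.3), each $y_{k-1}$ is paired with a $d_{k-1}$, so the estimate (3.4) suffices.

3. Only the quantity $\sigma_k$ is tracked, in place of three. This is why $\lambda_1$ and $\lambda_3$ may vanish.

Boundedness of the level set guarantees that limit points exist, but it plays no part in showing that they satisfy (1.2).

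## References

[1] S. Babaie-Kafaki and R. Ghanbari, A descent extension of the Polak-Ribière-Polyak conjugate gradient method, *Comput. Math. Appl.* 68 (2014) 2005–2011.

[2] E.G. Birgin and J.M. Martínez, Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations, arXiv:2012.13251.

[3] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986) 707–716.

[4] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM J. Optim.* 16 (2005) 170–192.

[5] X. Jia and K. Wang, Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-Łojasiewicz property, arXiv:2612.50481.

[6] W. La Cruz, J.M. Martínez and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, *Math. Comp.* 75 (2006) 1429–1448.

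[7] D. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw.* 13 (2000) 181–201.

[8] M. Li, A Liu-Storey conjugate gradient method for solving large-scale nonlinear system of equations with global convergence, *Pac. J. Optim.* 16 (2020) 489–505.

[9] M. Li and H. Feng, A sufficient descent LS conjugate gradient method for unconstrained optimization problems, *Appl. Math. Comput.* 218 (2011) 1577–1586.

[10] P. Liu, B. Mordukhovich and H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320.

[11] Y. Liu and C. Storey, Efficient generalized conjugate gradient algorithms, Part 1: Theory, *J. Optim. Theory Appl.* 69 (1991) 129–137.

[12] A. Perry, A modified conjugate gradient algorithm, *Oper. Res.* 26 (1978) 1073–1078.

[13] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.* 12 (1977) 241–254.

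[14] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, *J. Optim. Theory Appl.* 109 (2001) 475–494.
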